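# Generic Identifiability of Deep Networks with Analytic Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the function computed by a deep fully connected network determines the network. For smooth activations, positive answers have been confined to tanh, specially constructed activations and certain polynomials. We give a positive answer for every real-analytic activation that solves no first-order linear differential equation with algebraic coefficients. This class contains GELU, SiLU, Mish, softplus and sine. For any depth, any hidden widths of at least two and almost all weights, a network that computes the same function with no more parameters must have the same architecture and the same neurons, up to permutations and affine symmetries of the activation. For GELU, SiLU, Mish and softplus, only permutations remain. Agreement on $P+1$ random inputs is enough, where $P$ is the number of parameters. We also show that, for almost every analytic activation, identifiability extends to all irreducible weights and to competing networks of any size.

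## 1 Introduction

Much of deep learning theory treats hidden neurons as meaningful objects. Interpretability methods assign roles to them, model merging aligns them across training runs, and teacher–student analyses measure success by their recovery. Training data, however, constrain only the input–output map. The question of *identifiability* is whether this map determines the neurons.

For deep networks, the question goes back to Fefferman [6], who answered it for tanh and generic weights. Shahverdi et al. [13] record the widespread belief that a general network has only discrete symmetries, coming from permutations of neurons, and note that proofs existed only for tanh and the sigmoid. Generic polynomial activations have since been treated [3, 10]. To our knowledge, the question has remained open for GELU and SiLU, the smooth activations most used today.

### 1.1 Contributions

We first settle generic identifiability under one explicit condition on the activation (Theorems 1 & 2). The condition, Assumption 2, takes a few lines to check for GELU, SiLU, Mish, softplus and sine. Layers may expand or contract, biases are included, and the input and output may both be scalar. The competing network may have a different depth, different widths and a different analytic activation, as long as it has no more parameters. It follows that $P+1$ examples identify a network with $P$ parameters (Corollary 3).

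We then turn to larger competitors. For softplus, a larger network can compute the same function without containing the original neurons (Example 4). We show that this is exceptional. For almost every analytic activation, all irreducible networks are identifiable, and each of their neurons appears in every network that computes the same function (Theorem 4).

**Notation.** Analytic means real-analytic. Activations act coordinate-wise. Hats mark the competing network. An *algebraic function* is an analytic function on an interval that is algebraic over $\mathbb R(t)$. For parameters and inputs, "almost every" refers to Lebesgue measure.

## 2 Background & Literature review

**Identifiability of neural networks.** Reordering the neurons of a layer does not change the function. If the activation is odd, neither does negating the bias and all weights of a neuron. The aim is to prove that nothing else is possible. With one hidden layer, this reduces to the linear independence of shifts and dilations of the activation [1, 15]. With more layers, the arguments of the activation are themselves unknown nonlinear functions.

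**Tanh and related activations.** Fefferman [6] reads a tanh network from the complex singularities of its output. Vlačić and Bölcskei [17, 18] remove his genericity conditions, and construct meromorphic activations with the same property that approximate many common ones. Grohs and Trödler [8] study Jacobian rank and sampling for tanh. Arguments based on poles do not apply to an entire function such as GELU. For tanh itself, [17] is stronger than Theorem 2.

**Polynomial and generic activations.** Monomial activations are studied in [16]. For generic polynomial activations of large degree, Shahverdi et al. [13] prove that generic fibers are finite, and leave open a rigorous extension to almost all smooth activations. Kohn et al. [10] and Chang and Hendi [3] go on to characterize the identifiable weights of bias-free polynomial networks within a fixed architecture. Zhang [19] studies linear independence of deep neurons for generic analytic activations. Theorem 4 belongs to this line of work and allows biases and arbitrary architectures. A result about generic activations cannot decide the case of a given activation, which is the purpose of Theorem 2.

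**Other settings.** ReLU networks require polyhedral methods; see [7]. Fiedler et al. [5] study the recovery of entangled weights in smooth networks with pyramidal architectures.

**Techniques.** We compare tangent spaces at generic points, as is done for tensor decompositions [4]. We also use the vanishing of mixed second derivatives of an additive map to force products of first derivatives to vanish. This device appears in Hyvärinen et al. [9] and, for additive decoders, in Lachapelle et al. [11]. We apply it to abstract derivations that vary one neuron while fixing the rest of its layer. Such derivations exist even when the layer is much wider than the input.

## 3 Analytic activations for identification & neuron recovery

We call the network to be identified the *teacher* and its competitor the *student*.

**Assumption 1 (Teacher network).** The activation $\sigma:\mathbb R\to\mathbb R$ is analytic. The architecture is $(n_0,\dots,n_{L+1})$, with $n_0=d\ge1$, $n_{L+1}=m\ge1$ and $n_1,\dots,n_L\ge2$. The network computes $f_\theta=z^{L+1}$, where
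$$z^1=W^1x+b^1,\qquad z^{\ell+1}=W^{\ell+1}\sigma(z^\ell)+b^{\ell+1}.$$
Its parameter $\theta=(W^\ell,b^\ell)_{\ell=1}^{L+1}$ has dimension $P=\sum_\ell n_\ell(n_{\ell-1}+1)$.

**Objective.** A student $\hat f_{\hat\theta}$ is a network of the same form from $\mathbb R^d$ to $\mathbb R^m$. It has an analytic activation $\hat\sigma$, any number $\hat L\ge0$ of hidden layers, any positive widths, and $\hat P$ parameters. We want to describe the students with $\hat f_{\hat\theta}=f_\theta$. By analyticity, equality on a set of inputs of positive measure implies equality everywhere.

**Definition 1 (Affine relations).** An *affine relation* is a tuple $(\alpha,\beta,\gamma,\kappa)$ with $\alpha\gamma\neq0$ and
$$\hat\sigma(t)=\gamma\,\sigma(\alpha t+\beta)+\kappa\quad\text{for all }t.$$
When $\hat\sigma=\sigma$, we call it an *affine symmetry*. The trivial symmetry is $(1,0,1,0)$.

**Definition 2 (Neuron-wise equivalence).** The student is *neuron-wise equivalent* to the teacher if the architectures coincide and, in each hidden layer $\ell$, there are a permutation $\pi$ and affine relations $(\alpha_j,\beta_j,\gamma_j,\kappa_j)$ such that
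$$z^\ell_j(x)=\alpha_j\hat z^\ell_{\pi(j)}(x)+\beta_j\quad\text{for all }j\text{ and }x.$$

**Example 1 (Smooth rectifiers have only the trivial symmetry).** GELU, SiLU, Mish and softplus all satisfy $\sigma(t)-\max(t,0)\to0$ as $|t|\to\infty$. For an affine symmetry, these asymptotics force $\alpha>0$, $\kappa=0$, $\gamma\alpha=1$ and $\beta=0$. If $\alpha\ne1$, iterating $\sigma(t)=\sigma(\alpha t)/\alpha$ gives $\sigma(t)=\max(t,0)$, which is not analytic.

### 3.1 Identifiability analysis

We begin with students that can follow the teacher as its parameters move.

**Definition 3 (Local reparametrization).** Fix a student architecture and activation. A *local reparametrization* is an analytic map $\hat\theta:U\to\mathbb R^{\hat P}$, on a nonempty connected open set $U\subseteq\mathbb R^P$, such that $\hat f_{\hat\theta(\theta)}=f_\theta$ for all $\theta\in U$.

The next theorem classifies these maps. Its condition on $\sigma$ is stated right after it.

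**Theorem 1 (Local reparametrizations act neuron-wise).** *Suppose that Assumptions 1 & 2 hold, and let $\hat\theta$ be a local reparametrization with $\hat P\le P$. Then $\hat\theta(\theta)$ is neuron-wise equivalent to $\theta$ for every $\theta\in U$. The permutations and affine relations do not depend on $\theta$.*

The proof is in Appendix A.2 and has three ingredients. (i) Giving a neuron a large weight and zooming in shows that generic neurons are algebraically independent. (ii) Since $\hat P\le P$, the inputs of the student's last hidden layer are rational expressions in the teacher's neurons and their derivatives. (iii) Each teacher preactivation is a sum over the preceding layer. Mixed derivatives then show that these expressions cannot involve the teacher's last hidden layer, which lets us match that layer and remove it.

**Sufficient nonlinearity.** The proof needs $1$, $\sigma$ and $\sigma'$ to be independent in the following sense.

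**Assumption 2 (No first-order linear equation).** There are no algebraic functions $p,q,r$, with $p$ and $q$ not both zero, such that $p\sigma'+q\sigma=r$ on an interval.

In particular, neither $\sigma$ nor $\sigma'$ is algebraic.

**Example 2 (Being non-polynomial is not enough).** Let $\sigma(t)=e^t+t$, so that $\sigma'-\sigma=1-t$. Its only affine symmetry is trivial. In the architecture $(1,2,1)$, every function has the form $A_1e^{w_1x}+A_2e^{w_2x}+Bx+C$. Seven parameters thus enter through six analytic expressions, and almost every fiber contains a curve.

**Example 3 (Common activations).** Assumption 2 holds for GELU and its tanh approximation, SiLU, Mish, softplus, sine, erf, tanh and the sigmoid. See Appendix A.3.

#### 3.1.1 From local to global identifiability

For almost every teacher, each student that matches it lies on a local reparametrization. This gives our main result, proved in Appendix A.4.

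**Theorem 2 (Generic identifiability).** *Suppose that Assumptions 1 & 2 hold, and fix an analytic $\hat\sigma$. For almost every $\theta$, every student with activation $\hat\sigma$, with $\hat P\le P$ and with $\hat f_{\hat\theta}=f_\theta$ is neuron-wise equivalent to the teacher.*

*If moreover $\hat\sigma=\sigma$ has only the trivial affine symmetry, then $\hat\theta$ is obtained from $\theta$ by permuting hidden neurons. This is the case for GELU, SiLU, Mish and softplus.*

No genericity is required of the student. The theorem also identifies the activation: if $\hat\sigma$ has no affine relation with $\sigma$, then no student of this size reproduces the teacher.

**Corollary 3 (Identification from $P+1$ examples).** *In the setting of Theorem 2, for almost every $\theta$ and then almost every $(x^1,\dots,x^{P+1})$, the same conclusions hold for every student with $\hat P\le P$ that agrees with $f_\theta$ on these inputs.*

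For a scalar-output smooth rectifier network, this count is within one of optimal. With fewer than $P$ examples, the rank theorem leaves a continuum of exact fits near almost every $\theta$.

### 3.2 Neuron recovery in students of any size

A larger student can always add unused neurons or duplicate existing ones. One may still hope that it has to contain the teacher's neurons. Assumption 2 does not guarantee this.

**Example 4 (Softplus can hide a neuron).** Let $\sigma(t)=\log(1+e^t)$. Regrouping the four terms of $(1+e^z)(1+e^u)$ gives
$$\sigma(z)=\sigma\big(\sigma(z+u)-\sigma(z-u)-u\big)+\sigma(z-u)-\sigma(-u).$$
Since $t=\sigma(t)-\sigma(-t)$, the right side is computed by a network with two hidden layers. If $z$ and $u$ are affine in $x$ with independent gradients, none of its preactivations is a function of $z$ alone.

We now show that almost no activation satisfies an identity of this kind.

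**Definition 4 (Irreducible networks).** A network is *irreducible* if every hidden neuron has a nonzero incoming weight and a nonzero outgoing weight, and no two neurons of a hidden layer have the same incoming weights and bias.

Any network that computes a nonconstant function can be made irreducible. One deletes unused neurons, absorbs neurons without inputs into the next biases, and merges duplicates. The preactivations of the remaining neurons do not change.

**Theorem 4 (All weights, almost every activation).** *Let $\sigma_0:\mathbb R\to\mathbb R$ be analytic and let*
$$\sigma(t)=\sigma_0(t)+\sum_{r\ge0}\xi_rt^r,$$
*where the $\xi_r$ are independent, have densities, and satisfy $|\xi_r|^{1/r}\to0$ almost surely. With probability one, the following holds for all architectures and weights at once. Two irreducible $\sigma$-networks that compute the same function differ only by permutations of hidden neurons. Consequently, every hidden preactivation of an irreducible network occurs in every $\sigma$-network that computes the same nonconstant function.*

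For instance, one can take $\xi_r=\varepsilon g_r/r!$ with standard Gaussian $g_r$ and any $\varepsilon>0$. Hidden layers of width one are allowed here. The proof is in Appendix A.6.

## 4 Conclusion

Under one checkable condition on the activation, a generic deep network is determined by its function among all networks of no greater size. For GELU, SiLU, Mish and softplus, permutations are the only ambiguity. For almost every analytic activation, irreducibility can replace both the genericity of the weights and the size restriction.

Assumption 2 cannot simply be dropped, but we do not claim that it is necessary. Theorem 2 does not cover the Gaussian, the arctangent, algebraic activations or hidden layers of width one. Our results concern exact equality and provide neither stability bounds nor an efficient recovery algorithm.

## References

[1] F. Albertini, E. Sontag, V. Maillot. Uniqueness of weights for neural networks. In *Artificial Neural Networks for Speech and Vision*, 1993.

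[2] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988.

[3] X. Chang, Y. Hendi. Linear independence of polynomial compositions with bounded input degree. arXiv:2610.20825, 2026.

[4] L. Chiantini, G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.*, 2012.

[5] C. Fiedler, M. Fornasier, T. Klock, M. Rauchensteiner. Stable recovery of entangled weights: Towards robust identification of deep neural networks from minimal samples. *Appl. Comput. Harmon. Anal.*, 2023.

[6] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.

[7] M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

[8] P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

[9] A. Hyvärinen, H. Sasaki, R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

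[10] K. Kohn, G. L. Marchetti, A. Massarenti, M. Mella. Linear independence of polynomial compositions and identifiability of deep neural networks. arXiv:2608.27113, 2026.

[11] S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

[12] T. Sauer, J. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.*, 1991.

[13] V. Shahverdi, G. L. Marchetti, K. Kohn. Learning on a razor's edge: Identifiability and singularity of polynomial neural networks. *ICLR*, 2026.

[14] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.

[15] H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 1992.

[16] K. Usevich et al. Identifiability of deep polynomial neural networks. *NeurIPS*, 2025.

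[17] V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. *Adv. Math.*, 2021.

[18] V. Vlačić, H. Bölcskei. Neural network identifiability for a family of sigmoidal nonlinearities. *Constr. Approx.*, 2022.

[19] L. Zhang. Linear independence of generalized neurons and related functions. arXiv preprint, 2024.

# Appendix

## A Identifiability and Recovery Analysis

### A.1 Useful definitions and lemmas

We use two standard facts.

**(F1)** Consider a field extension of characteristic zero with a transcendence basis. The partial derivatives with respect to the basis elements extend uniquely to derivations of the whole field. An element is algebraic over the subfield generated by part of the basis if and only if all the other partial derivatives kill it.

**(F2)** The zero set of an analytic function is a countable union of analytic submanifolds [2]. If the function is nonzero and its domain is connected, these have positive codimension.

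Assumptions 1 & 2 are in force in A.1 and A.2.

**Lemma 5 (Zooming in).** *Let $g_1,\dots,g_M$ be linearly independent analytic functions on $\mathbb R^d$, and let $u$ be analytic and nonconstant on $\mathbb R^d$. Let $\psi_1,\dots,\psi_N$ be analytic on $\mathbb R$ and linearly independent over $\mathbb R[t]$. Then there are $w\ne0$ and $b$ such that the $MN$ functions $g_a\,\psi_i(wu+b)$ are linearly independent.*

*Proof.* Choose $x_0$ with $v:=\nabla u(x_0)\ne0$. Replace the $g_a$ by a basis of their span that is adapted to the order of vanishing at $x_0$. Their lowest-order homogeneous Taylor terms $p_a$, of degrees $\nu_a$, are then linearly independent. For each $y\in\mathbb R^d$, as $w\to\infty$,
$$w^{\nu_a}g_a(x_0+y/w)\;\psi_i\big(w\,u(x_0+y/w)-w\,u(x_0)\big)\longrightarrow p_a(y)\,\psi_i(v\cdot y).$$

The limits are linearly independent. Indeed, choose linear coordinates with $y_1=v\cdot y$. A relation reads $\sum_iq_i(y)\psi_i(y_1)=0$, where $q_i=\sum_ac_{ai}p_a$. Fixing $y_2,\dots,y_d$ shows that every $q_i$ vanishes, so every $c_{ai}$ vanishes.

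This independence is witnessed by a nonzero determinant of values at finitely many points. It therefore persists for large $w$, with $b=-wu(x_0)$. ∎

**Function fields.** Fix a nonempty connected open set $U\subseteq\mathbb R^P$. Let $\mathbb K$ and $\mathcal M$ be the fraction fields of the analytic functions on $U$ and on $U\times\mathbb R^d$, respectively. We regard parameters as elements of $\mathbb K$ and preactivations as elements of $\mathcal M$.

Let $\mathcal S=\mathbb R(t,\sigma,\sigma',\sigma'',\dots)$. Choose a transcendence basis $(e_\mu)$ of $\mathcal S$ over $\mathbb R(t)$ from among $\sigma,\sigma',\dots$, and let $\partial_\mu$ be the derivations given by (F1). For a hidden neuron $v$ with preactivation $z_v$, the map $\psi\mapsto\psi(z_v)$ embeds $\mathcal S$ in $\mathcal M$, because $z_v$ is nonconstant.

**Lemma 6 (Generic neurons are independent).** *The coordinates of $x$ and the elements $e_\mu(z_v)$, over all $\mu$ and all hidden neurons $v$, are algebraically independent over $\mathbb K$.*

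*Proof.* Fix finitely many indices $\mu$, and consider all monomials in the corresponding elements with every exponent at most $q$. We construct a $\theta\in\mathbb R^P$ at which these are linearly independent functions of $x$.

Start with the monomials in $x$, and add the neurons one at a time, layer by layer. At neuron $v$, apply Lemma 5 with the following choices:

- the $g_a$ are the monomials obtained so far;
- the $\psi_i$ are the monomials in the $e_\mu$;
- $u$ is one input of $v$.

The input $u$ is nonconstant, since all previously constructed preactivations are. Give it the weight $w$, give the other inputs of $v$ weight zero, and use the bias $b$.

At the resulting $\theta$, some determinant of values of the monomials at finitely many inputs is nonzero. This determinant is analytic on all of $\mathbb R^P$, so it is a nonzero element of $\mathbb K$. Hence the monomials are linearly independent over $\mathbb K$. ∎

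For $0\le\ell\le L$, we define three subsets of $\mathcal M$.

- $\mathcal F_\ell$ is the field generated over $\mathbb K$ by $x$ and all $\psi(z_v)$, with $\psi\in\mathcal S$ and $v$ in layers $1,\dots,\ell$.
- $\mathcal E_\ell$ is the field of elements of $\mathcal M$ that are algebraic over $\mathcal F_\ell$.
- $\mathcal A_\ell$, the space of *additive elements*, is the $\mathcal F_{\ell-1}$-span of the $\psi(z_v)$, with $\psi\in\mathcal S$ and $v$ in layer $\ell$. For $\ell=0$, it is the $\mathbb K$-span of $1,x_1,\dots,x_d$.

We have $z_j^{\ell+1}\in\mathcal A_\ell\subseteq\mathcal F_\ell\subseteq\mathcal E_\ell$. All three sets are $\mathbb K$-vector spaces that are stable under differentiation in $\theta$ and $x$. For $\mathcal A_\ell$ and $\mathcal F_\ell$ this is the chain rule. For $\mathcal E_\ell$ it follows by differentiating a minimal polynomial.

By Lemma 6, $x$ and the $e_\mu(z_v)$ from layers $1,\dots,\ell$ form a transcendence basis of $\mathcal E_\ell$ over $\mathbb K$. For $v$ in layer $\ell$, let $D_{v,\mu}$ be the partial derivative on $\mathcal E_\ell$ with respect to $e_\mu(z_v)$. We say that $g\in\mathcal E_\ell$ is *free of $v$* if $D_{v,\mu}g=0$ for all $\mu$.

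**Lemma 7 (Varying one neuron).** *Let $1\le\ell\le L$, and let $u,v$ range over layer $\ell$.*

*(a) $D_{v,\mu}$ kills $\mathcal E_{\ell-1}$, and it kills $\psi(z_u)$ for $u\ne v$. Moreover, $D_{v,\mu}\psi(z_v)=(\partial_\mu\psi)(z_v)$.*

*(b) If $u\neq v$, then $D_{v,\mu}D_{u,\nu}$ kills $\mathcal A_\ell$.*

*(c) If $g$ is free of $v$, so is $\partial_{x_1}g$. If $g$ is free of every neuron of layer $\ell$, then $g\in\mathcal E_{\ell-1}$.*

*(d) The $2n_\ell+1$ elements $1$, $\sigma(z_v)$, $\sigma'(z_v)$ are linearly independent over $\mathcal E_{\ell-1}$.*

*Proof.* Part (a) follows from (F1) and $z_v\in\mathcal F_{\ell-1}$. Part (b) follows from (a).

By (F1), $g$ is free of $v$ exactly when it is algebraic over the field generated by $\mathcal F_{\ell-1}$ and the $\psi(z_u)$ with $u\ne v$. That field is stable under $\partial_{x_1}$, which gives the first claim of (c). The second claim is (F1).

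For (d), suppose that
$$g+\sum_v\big(p_v\sigma(z_v)+q_v\sigma'(z_v)\big)=0$$
with coefficients in $\mathcal E_{\ell-1}$, and that $(p_v,q_v)\ne(0,0)$ for some $v$. Applying $D_{v,\mu}$ gives
$$p_v\,(\partial_\mu\sigma)(z_v)+q_v\,(\partial_\mu\sigma')(z_v)=0\quad\text{for all }\mu.\tag{1}$$
Since $\sigma$ is not algebraic, $\partial_{\mu_0}\sigma\ne0$ for some $\mu_0$. Hence $q_v\ne0$.

Put $\rho=\partial_{\mu_0}\sigma'/\partial_{\mu_0}\sigma\in\mathcal S$. Then $\rho(z_v)=-p_v/q_v\in\mathcal E_{\ell-1}$, so (a) gives $\partial_\mu\rho=0$ for all $\mu$. Now (1) gives $\partial_\mu(\sigma'-\rho\sigma)=0$ for all $\mu$. By (F1), both $\rho$ and $\sigma'-\rho\sigma$ are algebraic. This contradicts Assumption 2. ∎

A *parameter derivation* is a $\mathbb K$-linear combination of the partial derivatives in $\theta$.

**Lemma 8 (Removing a layer).**

*(a) Let $1\le\ell\le L$, and let $\delta$ be an $\mathcal E_{\ell-1}$-linear combination of the partial derivatives in $\theta$ and $x$. If $\delta z_j^{\ell+1}=0$, then $\delta$ kills $b_j^{\ell+1}$, row $j$ of $W^{\ell+1}$, and all of $z^\ell$.*

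*(b) A parameter derivation that kills $z_j^\ell$, where $1\le\ell\le L+1$, kills the incoming weights and bias of that neuron and all parameters of earlier layers. In particular, only the zero parameter derivation kills $f$.*

*(c) $\partial_{x_1}z^\ell_j\ne0$ for all $\ell$ and $j$.*

*Proof.* We have
$$\delta z_j^{\ell+1}=\delta b_j^{\ell+1}+\sum_i\Big((\delta W^{\ell+1}_{ji})\,\sigma(z_i^\ell)+W_{ji}^{\ell+1}(\delta z_i^\ell)\,\sigma'(z_i^\ell)\Big).$$
The coefficients lie in $\mathcal E_{\ell-1}$, and $W^{\ell+1}_{ji}\ne0$ in $\mathbb K$. So Lemma 7(d) gives (a).

For (b), iterate (a) down to the first layer, where $1,x_1,\dots,x_d$ are independent over $\mathbb K$. If (c) failed, the same iteration with $\delta=\partial_{x_1}$ would give $W^1_{i1}=0$ in $\mathbb K$ for some $i$. ∎

### A.2 Proof of Theorem 1

We use induction on $L$. The conclusion consists of analytic identities with constant coefficients, so we may shrink $U$ at any time.

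**Step 1 - The student's parameters are coordinates.** A vector in the kernel of the Jacobian of $\hat\theta$ over $\mathbb K$ defines a parameter derivation that kills $f$. By Lemma 8(b), this Jacobian has rank $P$. Thus $\hat P=P$. After shrinking $U$, the map $\hat\theta$ is an analytic diffeomorphism onto a box. The partial derivatives in $\hat\theta$ are then parameter derivations, and
$$\text{the partial derivatives of }f\text{ in }\hat\theta\text{ are linearly independent over }\mathbb K.\tag{2}$$

If $\hat L=0$, the coordinates of $f$ lie in $\mathcal E_0$. Lemma 7(d) then forces $L=0$, and there is nothing more to prove. So assume $\hat L\ge1$. Let $s$ be the width of the student's last hidden layer, and write
$$f=\hat C\,\hat\sigma(\hat z)+\hat c_0,\qquad\hat z_k=\hat b_k+\sum_i\hat w_{ki}h_i\quad(1\le k\le s).$$
Here the $h_i$ are the inputs of that layer. Let $H$ be their real span, and put $\hat c=(\hat C,\hat c_0)$ and $Y_k=\partial/\partial\hat b_k$.

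We have $\partial f/\partial\hat w_{ki}=h_iY_kf$. By (2), $Y_kf\ne0$ and $h_i\notin\mathbb K$. Dividing by a nonzero coordinate of $Y_kf$ shows that $H\subseteq\mathcal E_L$.

The activation $\hat\sigma$ is not affine. Otherwise $Y_kf$ would be a $\mathbb K$-combination of the derivatives of $f$ in $\hat c_0$, contrary to (2). Hence $Y_k^2f\ne0$.

**Step 2 - Functions of the student's last layer.** Let $\eta$ range over the coordinates of $x$ and the student parameters other than $\hat c$ and $\hat b$. Define
$$N_\eta=\partial_\eta-\sum_k(\partial_\eta\hat z_k)\,Y_k.$$
We call $g$ *basic* if every $N_\eta$ kills it. The coordinates of $\hat c$, $\hat z$ and $f$ are basic. Since $\partial_\eta\hat z_k$ does not depend on $\hat b$, each $N_\eta$ commutes with each $Y_k$. So $Y_k$ preserves basic functions. For basic $g$,
$$\frac{\partial g}{\partial\hat w_{ki}}=h_iY_kg,\qquad\partial_{x_1}g=\sum_k(\partial_{x_1}\hat z_k)\,Y_kg.\tag{3}$$

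A basic function that is killed by every $Y_k$ depends only on $\hat c$. This applies to every basic $g\in\mathbb K$, because the first identity in (3) and $h_i\notin\mathbb K$ force $Y_kg=0$.

For $h=\sum_i\lambda_ih_i\in H$, put $X_{k,h}=\sum_i\lambda_i\,\partial/\partial\hat w_{ki}$. This parameter derivation kills $H$ and acts as $hY_k$ on basic functions.

**Step 3 - Descending through the teacher.** For $0\le\ell\le L$, let $\mathrm S(\ell)$ be the following statement:

> $H\subseteq\mathcal E_\ell$, the vector $z^{\ell+1}$ is basic, and the teacher parameters of the layers after $\ell+1$ depend only on $\hat c$.

We have shown $\mathrm S(L)$.

*Claim. If $\mathrm S(\ell)$ holds and $g:=Y_kY_{k'}z_j^{\ell+1}\ne0$ for some $j,k,k'$, then $\ell\ge1$ and $\mathrm S(\ell-1)$ holds.*

Write $z=z_j^{\ell+1}$ and $g_a=Y_az$ for $1\le a\le s$. For $h\in H$,
$$hg_a=X_{a,h}z,\qquad hg=X_{k,h}Y_{k'}z,\qquad h^2g=X_{k,h}X_{k',h}z.$$
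Parameter derivations preserve $\mathcal A_\ell$. Therefore
$$g_a,\ hg_a,\ g,\ hg,\ h^2g\in\mathcal A_\ell.\tag{4}$$

Suppose $\ell=0$. Then $g$, $h_1g$ and $h_1^2g$ are polynomials of degree at most one in $\mathbb K[x]$. Write $h_1=p/q$ in lowest terms. Then $q^2$ divides $g$ and $p^2$ divides $h_1^2g$, so $p$ and $q$ have degree zero. This contradicts $h_1\notin\mathbb K$. Hence $\ell\ge1$.

Now suppose that $D=D_{v,\mu}$ does not kill $H$, for some $v$ in layer $\ell$ and some $\mu$. Since $n_\ell\ge2$, that layer has another neuron $u$. Let $\tilde D=D_{u,\nu}$, with $\nu$ arbitrary. By Lemma 7(b), (4) and the Leibniz rule,
$$0=D\tilde D(h^2g)-2h\,D\tilde D(hg)+h^2D\tilde Dg=2g\,(Dh)(\tilde Dh)\quad\text{for all }h\in H.$$
Thus $\tilde D$ vanishes on $H$ outside a proper subspace, and so on all of $H$. Choosing $h$ with $Dh\ne0$, we also get
$$0=D\tilde D(hg_a)-h\,D\tilde Dg_a=(Dh)(\tilde Dg_a).$$

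As $\nu$ was arbitrary, all $g_a$ and all $\hat z_a$ are free of $u$. By Lemma 7(c) and the second identity in (3), $\partial_{x_1}z$ is free of $u$. On the other hand, Lemma 7(a) gives
$$D_{u,\nu}\,\partial_{x_1}z=W_{ju}^{\ell+1}\,(\partial_\nu\sigma')(z_u)\,\partial_{x_1}z_u.$$
This is nonzero for some $\nu$, by Lemma 8(c) and because $\sigma'$ is not algebraic. We have reached a contradiction.

So every $D_{v,\mu}$ of layer $\ell$ kills $H$, and $H\subseteq\mathcal E_{\ell-1}$ by Lemma 7(c). It follows that each $\hat z_k$ lies in $\mathcal E_{\ell-1}$, and that each $N_\eta$ has coefficients in $\mathcal E_{\ell-1}$. Apply Lemma 8(a) to $N_\eta z^{\ell+1}=0$. We find that $z^\ell$, $W^{\ell+1}$ and $b^{\ell+1}$ are basic. By Step 2, the last two depend only on $\hat c$. This proves the claim.

Since $Y_k^2f\ne0$, the claim applies at $\ell=L$. In particular $L\ge1$, which completes the base case of the induction. Apply the claim for as long as its hypothesis holds. We reach a hidden layer $\ell\in\{1,\dots,L\}$ such that
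$$z^\ell\text{ is basic},\qquad Y_kY_{k'}z^\ell=0\ \text{ for all }k,k',$$
and all teacher parameters of the layers after $\ell$ depend only on $\hat c$.

**Step 4 - The descent stops at the last hidden layer.** Put $A_{jk}=Y_kz_j^\ell$ and $\beta=z^\ell-A\hat z$. Both are basic and killed by every $Y_k$. Therefore
$$z^\ell=A(\hat c)\,\hat z+\beta(\hat c).\tag{5}$$

Suppose $A\lambda=0$ with $\lambda\in\mathbb K^s$. Then $\sum_k\lambda_kY_k$ kills $z^\ell$ and all later parameters, so it kills $f$. By (2), $\lambda=0$. Thus $A$ is injective and $s\le n_\ell$.

The teacher parameters after layer $\ell$ have independent differentials, and they depend only on the $m(s+1)$ coordinates $\hat c$. Hence
$$\sum_{q=\ell+1}^{L+1}n_q(n_{q-1}+1)\le m(s+1).\tag{6}$$

*Case $m=1$.* From (6) we get $n_{\ell+1}(n_\ell+1)\le s+1\le n_\ell+1$. So $n_{\ell+1}=1$, which means $\ell=L$, and $s=n_L$.

*Case $m\ge2$.* The derivation $\delta=\partial/\partial\hat C_{1k}$ kills the output $f_2$. By Lemma 8(b), it kills all parameters of the teacher's hidden layers. So $\hat\sigma(\hat z_k)=\delta f_1$ lies in the $\mathbb K$-span of $1$ and the $\sigma(z^L_j)$. By (2), the elements $1,\hat\sigma(\hat z_1),\dots,\hat\sigma(\hat z_s)$ are independent over $\mathbb K$, so $s\le n_L$. The last term of the sum in (6) is $m(n_L+1)$. This again forces $\ell=L$ and $s=n_L$.

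**Step 5 - Matching the neurons.** Write $(C,c_0)=(W^{L+1},b^{L+1})$. Shrink $U$ so that $A$ is invertible and $C$ has no zero entry. For fixed $\hat c$, the vector $\hat z$ fills an open set as $\hat b$ varies. By (5) and analyticity,
$$C\,\sigma(Ay+\beta)+c_0=\hat C\,\hat\sigma(y)+\hat c_0\quad\text{for all }y\in\mathbb R^{n_L}.\tag{7}$$

The right side is additive in $y$. As in [11], we differentiate in two distinct coordinates $y_k$ and $y_{k'}$:
$$\sum_jC_{1j}\,A_{jk}A_{jk'}\,\sigma''\big((Ay+\beta)_j\big)=0.$$
The arguments of $\sigma''$ vary independently, and $\sigma''$ is nonconstant. So $A_{jk}A_{jk'}=0$ for every $j$. As $A$ is invertible, row $j$ has exactly one nonzero entry $\alpha_j=A_{j\pi(j)}$, where $\pi$ is a permutation. By continuity, $\pi$ is constant on $U$.

Varying only $y_{\pi(j)}$ in (7) gives
$$\hat\sigma(t)=\gamma_j\,\sigma(\alpha_jt+\beta_j)+\kappa_j,$$
with $\gamma_j\ne0$ and coefficients analytic in $\hat c$. Differentiate in any coordinate of $\hat c$, denoting this derivative by a dot:
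$$\dot\gamma_j\,\sigma(\alpha_jt+\beta_j)+\gamma_j(\dot\alpha_jt+\dot\beta_j)\,\sigma'(\alpha_jt+\beta_j)+\dot\kappa_j=0.$$
By Assumption 2, all four dotted quantities vanish. Hence
$$z_j^L=\alpha_j\hat z_{\pi(j)}+\beta_j,\tag{8}$$
with affine relations that do not depend on $\theta$.

**Step 6 - Induction.** Let $\omega$ and $\hat\omega$ be the teacher and student parameters outside the output layers. Both have dimension $P-m(n_L+1)$. The derivatives in $\hat c$ kill $\hat z$. They therefore kill $z^L$ by (8), and $\omega$ by Lemma 8(b). So $\omega$ is a function of $\hat\omega$ alone, with invertible Jacobian. After shrinking $U$, we may write $\hat\omega$ as an analytic function of $\omega$.

The left side of (8) is a teacher with $L-1$ hidden layers. The right side is a student with $\hat L-1$ hidden layers, once $\pi$, $\alpha_j$ and $\beta_j$ are absorbed into its output layer. The two have equally many parameters, and (8) is a local reparametrization between them. The induction hypothesis matches all remaining layers. ∎

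### A.3 Examples of sufficiently nonlinear activations

Suppose that $p\sigma'+q\sigma=r$ with algebraic $p,q,r$. We show that $p=q=0$ in each case.

**Activations with infinitely many poles.** Tanh, the sigmoid, SiLU $t/(1+e^{-t})$, Mish $t\tanh(\log(1+e^t))$ and the tanh approximation of GELU are meromorphic on $\mathbb C$ with infinitely many poles. A nonzero algebraic function has only finitely many zeros and singular points, over all its branches. So we can continue the relation to a pole of $\sigma$ at which $p,q,r$ are holomorphic, and at which each of $p,q$ is either nonvanishing or identically zero. Comparing pole orders gives $p=0$ and then $q=0$.

**GELU and erf.** Let $\Phi$ and $\varphi$ be the Gaussian distribution function and density. For $\sigma=t\Phi$, the relation reads $(p+tq)\Phi+tp\varphi=r$. By Liouville's theorem, $\Phi$ is not elementary, so $p+tq=0$. Since $\varphi$ is not algebraic, $p=0$ and hence $q=0$. The same two facts settle erf.

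**Softplus.** If $q\ne0$, then $\log(1+e^t)$ is algebraic over $\mathbb C(t,e^t)$. It would then have finitely many branches, which is false. So $q=0$. Since the sigmoid is not algebraic, $p=0$.

**Sine.** The relation becomes $(p-iq)e^{2it}-2re^{it}+(p+iq)=0$. Since $e^{it}$ is not algebraic, $p=q=0$.

### A.4 Proof of Theorem 2

There are finitely many student architectures with $\hat P\le P$. Fix one. The set of pairs $(\theta,\hat\theta)$ with $f_\theta=\hat f_{\hat\theta}$ is the zero set of the analytic function
$$\int_{[0,1]^d}\|f_\theta(x)-\hat f_{\hat\theta}(x)\|^2\,dx.$$
By (F2), it is a countable union of analytic manifolds. By Sard's theorem, almost every $\theta$ is a regular value of the projection of each of them to $\mathbb R^P$.

For such a $\theta$, the implicit function theorem gives an analytic local section through every matching pair $(\theta,\hat\theta)$. This section is a local reparametrization, so Theorem 1 gives the first statement.

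For the second statement, apply Lemma 7(d) with $U=\mathbb R^P$. In each hidden layer, the elements $1,\sigma(z_1^\ell),\dots,\sigma(z^\ell_{n_\ell})$ are independent over $\mathbb K$. So some determinant of their values at finitely many inputs is a nonzero analytic function of $\theta$. They are therefore linearly independent functions of $x$ for almost every $\theta$.

After permuting the student's neurons, all preactivations of the two networks agree. Comparing coefficients layer by layer shows that all weights and biases agree. The four named activations are covered by Examples 1 & 3. ∎

### A.5 Proof of Corollary 3

We use the dimension count of Sontag [14]. Fix a $\theta$ for which Theorem 2 holds, fix a student architecture, and put $N=P+1$. Let $Z$ be the set of $(\hat\theta,x^1,\dots,x^N)$ such that $\hat f_{\hat\theta}\ne f_\theta$, although the two functions agree at every $x^a$. This set is open in an analytic zero set, so it is a countable union of manifolds.

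By (F2), each fiber of $Z$ over $\hat\theta$ is a countable union of manifolds of dimension at most $N(d-1)$. On each manifold of $Z$, apply the rank theorem at a point where the projection to $\hat\theta$ has maximal rank. This bounds the dimension of the manifold by
$$\hat P+N(d-1)<Nd.$$
So the projection of $Z$ to $(\mathbb R^d)^N$ is null. For inputs outside it, agreement on the sample implies equality of the functions, and Theorem 2 applies. ∎

### A.6 Proof of Theorem 4

A *circuit* is a list of functions $z_1,\dots,z_N$ in which each $z_v$ is given as a linear combination of $1,x_1,\dots,x_d$ and the $\sigma(z_u)$ with $u<v$. We call it *clean* if these coefficient vectors, padded with zeros, are pairwise distinct and each has a nonzero entry besides the bias.

**Step 1 - Linear independence.** We show that, almost surely, the functions $1,x_1,\dots,x_d,\sigma(z_1),\dots,\sigma(z_N)$ are linearly independent in every clean circuit. We perturb by interpolating polynomials, as in prevalence arguments [12].

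Take a clean circuit that violates this, with $N$ minimal. The listed functions other than $\sigma(z_N)$ are then independent. Hence $z_1,\dots,z_N$ are pairwise distinct nonconstant functions, and there is an identity
$$R(x):=\sigma(z_N(x))-\sum_{v<N}c_v\sigma(z_v(x))-c\cdot x-c_0=0.$$
Let $w\in\mathbb R^p$ collect the coefficients of the circuit and of $R$, and put $Q=N(p+1)$. By analyticity, there are rational inputs $x^1,\dots,x^{p+1}$ for which the $Q$ numbers $z_v(x^a)$ are distinct.

There are countably many choices of $d$, $N$ and rational inputs. Fix one. It suffices to show that, almost surely, no $w$ makes the $Q$ numbers distinct while making every $R(x^a)$ zero. This event is measurable, as one sees by restricting to $\|w\|\le n$ and to gaps of at least $1/n$.

Condition on $(\xi_r)_{r\ge Q}$. Consider the map
$$(\xi_0,\dots,\xi_{Q-1},w)\longmapsto\big(R(x^a)\big)_{a=1}^{p+1}$$
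on the open set where the $Q$ numbers are distinct. At a point of this set, and for each $a$, take a polynomial of degree less than $Q$ that equals one at $z_N(x^a)$ and zero at the other $Q-1$ numbers. Add $\varepsilon$ times this polynomial to $\sigma$. By induction on $v$, no $z_v(x^b)$ changes. So $R(x^a)$ increases by $\varepsilon$, and the other $R(x^b)$ stay fixed.

The map is therefore a submersion. Its zero set is a manifold of dimension $Q+p-(p+1)=Q-1$, whose projection to $(\xi_0,\dots,\xi_{Q-1})$ is null. These coefficients have a joint density, so the event has probability zero.

**Step 2 - Comparing two networks.** We merge the two networks, following [17, 18]. Give each hidden neuron a formal label. In the first layer, the label is its affine expression in $x$. In later layers, it is its affine expression in symbols indexed by the labels of the preceding layer.

By irreducibility and induction on the layer, distinct neurons of one network have distinct labels, and every label has a nonzero linear part. The distinct labels of both networks, ordered by depth, thus form a clean circuit.

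By Step 1, the two outputs have the same coefficients in this circuit. For an irreducible network, the neurons that have a nonzero coefficient in some output are exactly those of the last hidden layer. So the two last hidden layers have the same labels and the same outgoing weights, and the depths agree. The symbols occurring in these labels are exactly the labels of the preceding layers. Continuing downward, the two networks agree up to permutations.

Finally, suppose that an arbitrary student computes the same nonconstant function as an irreducible teacher. Make the student irreducible as described after Definition 4. The result is a permutation of the teacher, and all its preactivations were present in the original student. ∎
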